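# Exact linear convergence of decentralized gradient descent with weighted past gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized gradient descent with the current local gradient replaced by a predetermined linear combination of past local gradients. No auxiliary variable is exchanged and no past iterate is kept. For smooth strongly convex local functions, exact gradients and a fixed symmetric mixing matrix, we construct weights for which the whole sequence converges linearly to the exact solution. The exponent is within a logarithmic factor of the limit for all decentralized first-order methods, while the prefactor depends on the condition number and the spectral gap. Time-invariant weights cannot guarantee linear convergence. The last two gradients already give error $O(e^{-c\sqrt k})$, whereas no step-size schedule for a single gradient guarantees summable errors.

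**Keywords:** Decentralized optimization, Extended gradient method, Acceleration, Convergence analysis

## 1 Introduction

A network of $n$ agents has to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth, $\mu$-strongly convex and known only to agent $i$. Stack the local variables as the rows of $X$ and put $F(X)=\sum_i f_i(x_i)$. Let every row of $X^*$ be the solution of (1), and let $G^*=\nabla F(X^*)$. Zhang, Liu and Zhao [1] proposed the decentralized extended gradient method

$$X^{k+1}=WX^k-\alpha\big(\nabla F(X^k)+\nabla F(X^{k-1})\big)\tag{2}$$

and stated that it converges linearly to $X^*$. This fails when the local minimizers differ, since passing to the limit in (2) gives $G^*=0$.

The claim nevertheless raises a question that seems not to have been asked: *can past local gradients alone make decentralized gradient descent (DGD) exact and linearly convergent?* We therefore consider

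$$X^{k+1}=WX^k-\sum_{j=0}^k a_{k,j}\nabla F(X^j),\tag{3}$$

with real weights fixed in advance and common to all agents. An agent's correction sees only its own gradients. It never sees its iterates or its disagreement with its neighbors.

The known methods of this kind are biased or sublinear. DGD [2] with a constant step stops at a distance from $X^*$ [3, 4], and diminishing steps give polynomial rates. Inserting more and more pure mixing steps, as in NEAR-DGD [5], gives error $e^{-c\sqrt k}$ along a subsequence. This is the best earlier guarantee that we know for such methods, and the accelerated penalty method [6] also uses order $\ln^2(1/\varepsilon)$ communication rounds.

Linear convergence has been obtained by leaving the form (3). EXTRA [7] keeps past iterates, and gradient tracking [8] exchanges a second variable. Van Scoy and Lessard [9] showed that exact linear time-invariant methods contain a second-order consensus estimator. Let $\kappa=L/\mu$ and let $\chi$ be the inverse spectral gap. For large $\kappa$, every black-box method needs $\Omega(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds in the dimension-free worst case [10], and methods outside (3) attain this bound [10, 11].

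Our main result, Theorem 4, answers the question affirmatively at nearly this optimal rate. There are weights depending only on $\mu,L,\chi$ such that

$$\|X^k-X^*\|\le C(\kappa,\chi)\exp\!\Big(-\frac{ck}{\sqrt{\kappa\chi}\,\ln(2\kappa)}\Big)R\qquad\text{for all }k,\tag{4}$$

where $c>0$ is absolute and $R=\|X^0-X^*\|+\|G^*\|/L$. The idea is that, by strong convexity, a gradient difference lets an agent measure the displacement that mixing has caused. Time variation is known to remove obstructions in decentralized control [12], and negative steps make gradient descent-ascent converge [13]. Our weights use both devices.

**Definition 1.** Fix $0<\mu<L$ and $0<\delta<1$, and put $\chi=1/(1-\delta)$ and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. A problem is *admissible* if the $f_i$ are as in (1) and $W$ is a fixed symmetric doubly stochastic matrix with spectral norm $\|W-\Pi\|\le\delta$. The sizes $n,p$ and the starting point $X^0$ are arbitrary.

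Iterates carry the Frobenius norm, and $X^\perp=X-\Pi X$. Note that $\Pi G^*=0$. We rescale so that $L=1$. The letter $C$ denotes constants depending only on $\kappa$ and $\chi$, and in the proofs $O(\cdot)$ hides absolute constants. We use the standard fact that, for any $X,X'$,

$$\nabla F(X)-\nabla F(X')=H(X-X')\quad\text{for some symmetric operator }\mu I\preceq H\preceq I.\tag{5}$$

## 2 Analysis of the method with restricted weights

We first show that the obvious choices of weights fail. A *test problem* has two agents, $X^0=0$, the functions $f_1(x)=\frac h2x^2-2x$ and $f_2(x)=\frac h2x^2$ with $h\in[\mu,1]$, and a matrix $W$ with second eigenvalue $\lambda\in[0,\delta]$.

**Theorem 1.** *The following hold for (3).*

*(i) Suppose that for each $k$ the weights $a_{k,j}$ have one sign, and that $\sum_k|a_{k,j}|<\infty$ for each $j$. Then $\sum_k\|X^k-X^*\|=\infty$ on some test problem.*

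*(ii) If $a_{k,j}$ depends only on $k-j$, then on no test problem does $X^k$ converge linearly to $X^*$.*

*(iii) Suppose that $a_{k+q,j+q}=a_{k,j}$ and that $a_{k,j}=0$ for $k-j\ge m$, for some $q,m\geq1$. Then no subsequence $(X^{qt+i})_{t\geq 0}$ converges to $X^*$ on all test problems.*

*Proof.* Define polynomials $y_k(\lambda,h)$ by

$$y_0=0,\qquad y_{k+1}=\lambda y_k+\sum_{j\le k}a_{k,j}(1-hy_j).\tag{6}$$

The half-difference of the two local variables is $y_k(\lambda,h)$ and their mean is $y_k(1,h)$. At $X^*$ these quantities equal $0$ and $1/h$.

(i) Suppose that the errors are summable on every test problem. Fix one, and choose $J$ with $hy_j\le\frac12$ for $j\ge J$. By (6),

$$\tfrac12\sum_{j\ge J}|a_{k,j}|\le|y_{k+1}|+|y_k|+\sum_{j<J}|a_{k,j}|\,|1-hy_j|.$$

Hence $S=\sum_{k,j}|a_{k,j}|$ is finite. The polynomials $r_k=1-hy_k(1,h)$ satisfy $r_{k+1}=r_k-h\sum_ja_{k,j}r_j$. Thus $|r_k|\le e^{S|h|}$, and $r_k$ converges locally uniformly for $h\in\mathbb C$. The limit is entire, equals $1$ at $h=0$ and vanishes on $[\mu,1]$, which is impossible.

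(ii) Consider the formal series $a(z)=\sum_k a_{k,0}z^{k+1}$ and $u_\lambda(z)=(1-z)\sum_k y_k(\lambda,h)z^k$. Equation (6) gives $(1-\lambda z)u_\lambda=a\,(1-hu_\lambda)$. Eliminating $a$ with the same identity at $\lambda=1$ yields

$$(1-\lambda z)\,u_\lambda\,(1-hu_1)=(1-z)\,u_1\,(1-hu_\lambda).$$

Under linear convergence, $u_\lambda$ and $u_1$ are analytic in a disc of radius greater than one, with $u_\lambda(1)=0$ and $u_1(1)=1/h$. At $z=1$ the left side then vanishes at least twice and the right side exactly once, a contradiction.

(iii) We may assume $i\ge m$. The last $m$ values of (6) at time $qt+i$ form a vector obeying $\xi_{t+1}=\Lambda\xi_t+b$, where $\Lambda,b,\xi_0$ are polynomial in $(\lambda,h)$. Therefore

$$D\cdot(1-z)\sum_t y_{qt+i}z^t=N,\qquad D=\det(I-z\Lambda),$$

with $N$ a polynomial in $(z,\lambda,h)$. At $h=0$ we have $D=1-\lambda^qz$.

Suppose that the subsequence always converges to $X^*$. Abel's theorem gives $N(1,\lambda,h)=0$ on a rectangle, so $N=(1-z)N_1$ with $N_1$ a polynomial. At $\lambda=1$ it then gives $D(1,1,h)=0$ and $hN_1(1,1,h)=-\partial_zD(1,1,h)$ for $h\in[\mu,1]$. This polynomial identity extends to $h=0$, where it reads $0=1$. ∎

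Part (i) covers (2), DGD with any step-size schedule, and DGD with bounded steps along a geometric momentum buffer. Part (ii) is a version of the obstruction in [9] for arbitrary memory. In contrast with (i), the second gradient in (2) brings a superpolynomial gain once its weight may vary and change sign.

**Theorem 2.** *There are weights depending only on $\mu,L,\delta$, with $a_{k,j}=0$ for $j<k-1$, such that $\|X^k-X^*\|\le Ce^{-\sqrt k/C}R$ for all $k$ on every admissible problem.*

*Proof.* Let $0<s\le1/(2\chi)$ and $T=1+\lceil4\chi\ln(1/s)\rceil$, with $s$ so small that $Ts\le1$. An epoch starting from $X_0$ consists of

$$X_{t+1}=WX_t-s\nabla F(X_t)\quad(t<T),\qquad X_{T+1}=WX_T+\frac{\nabla F(X_T)-\nabla F(X_{T-1})}{s}.$$

Put $b=\|X_0-X^*\|+\|G^*\|$. Since $\|W-sH\|\le1$ for $H$ as in (5),

$$\|X_t-X^*\|\le\|X_0-X^*\|+Ts\|G^*\|\le b\qquad(t\le T).\tag{7}$$

For $t\le T$, the increments $\Delta_t=X_t-X_{t-1}$ have mean part $-s\Pi\nabla F(X_{t-1})$, of norm at most $sb$. For $t<T$,

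$$\|X_{t+1}^\perp\|\le\delta\|X_t^\perp\|+2sb,\qquad \|\Delta_{t+1}^\perp\|\le(\delta+s)\|\Delta_t^\perp\|+s^2b.$$

As $(\delta+s)^{T-1}\le s^2$, we get $\|\Delta_T^\perp\|\le Cs^2b$. Moreover, $X_{T-1}$ and $X_T$ lie within $CTsb$ of $\Pi X_0$. With $v=\Pi\nabla F(\Pi X_0)$, it follows that $\|\Delta_T/s+v\|\le CTsb$. By (5),

$$\|X_{T+1}-(\Pi X_0-Hv)\|\le CTsb.$$

The function $\phi(X)=(F(\Pi X)-F(X^*))^{1/2}$ is 1-Lipschitz, and $\sqrt{2\mu}\,\phi(X_0)\le\|v\|\le\sqrt2\,\phi(X_0)$. Smoothness gives

$$\phi(\Pi X_0-Hv)^2\le\phi(X_0)^2-\langle v,Hv\rangle+\tfrac12\|Hv\|^2\le(1-\mu^2)\phi(X_0)^2.$$

So $\mathcal V(X)=\phi(X)+\frac{\mu^2}8\|X^\perp\|$, which is comparable to $\|X-X^*\|$, satisfies

$$\mathcal V(X_{T+1})\le(1-\mu^2/4)\,\mathcal V(X_0)+CTs\,\big(\mathcal V(X_0)+\|G^*\|\big).$$

Use $s=4^{-j}s_0$ in epoch $j$, with $s_0=s_0(\kappa,\chi)$ small. The values at the starts of the epochs then obey $\mathcal V_{j+1}\le(1-\mu^2/8)\mathcal V_j+2^{-j}\|G^*\|$. By (7), all errors in epoch $j$ are at most $C(1-\mu^2/8)^jR$. This epoch has at most $C(j+1)$ steps, and the claim follows. ∎

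**Remark 1.** The last step of an epoch is a finite-difference product of the Hessian with the global gradient. Finite differences play a related role for saddle problems in [13].

## 3 Analysis of the method with accumulated gradients

### 3.1 A method of period three

The mechanism is easiest to see with one local accumulator. Starting from $Y_0=0$, let

$$\begin{aligned}
X^{3t+1}&=WX^{3t},\\
X^{3t+2}&=WX^{3t+1}+Y_t,\\
X^{3t+3}&=WX^{3t+2}-Y_t-\alpha\nabla F(X^{3t}),\\
Y_{t+1}&=Y_t+\beta\big(\nabla F(X^{3t})-\nabla F(X^{3t+1})\big).
\end{aligned}\tag{8}$$

This has the form (3) with periodic weights. Adding and then subtracting $Y_t$ produces $-(I-W)Y_t$, and the gradient difference measures $(I-W)X^{3t}$. The result resembles the primal-dual method of Wang and Elia [14], with an unknown, varying preconditioner in the dual step.

**Theorem 3.** *Let $\alpha=1/(2\chi)$, $\gamma=\alpha\mu$ and $\beta=\mu\gamma^3/16$. On every admissible problem, the subsequences $X^{3t}$ and $X^{3t+1}$ of (8) converge linearly to $X^*$.*

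*Proof.* Write $X_t=X^{3t}$ and $\mathcal L=I-W$. The function $\Psi(X)=\frac12\langle X,(I-W^3)X\rangle+\alpha F(X)$ is $\gamma$-strongly convex and $(2-\alpha)$-smooth, and

$$X_{t+1}=X_t-\nabla\Psi(X_t)-\mathcal LY_t.$$

For fixed $Y$, this map contracts by the factor $1-\gamma$ towards $\hat X(Y)=\nabla\Psi^*(-\mathcal LY)$, where $\Psi^*$ is the convex conjugate. The map $\hat X$ is $(2/\gamma)$-Lipschitz.

The function $g(Y)=\Psi^*(-\mathcal LY)$ has gradient $-\mathcal L\hat X(Y)$ and is $(4/\gamma)$-smooth. It depends only on $Y^\perp$, in which it is $1/(2\chi^2)$-strongly convex. At a minimizer, $\mathcal L\hat X=0$ and $\alpha\nabla F(\hat X)=-\mathcal LY$, so $\hat X=X^*$.

Put $e_t=\|X_t-\hat X(Y_t)\|$ and $v_t=\|\mathcal LX_t\|$. By (5), $Y_{t+1}-Y_t=\beta H\mathcal LX_t$. Hence

$$g(Y_{t+1})\le g(Y_t)-\beta\mu v_t^2+2\beta e_tv_t+\frac{2\beta^2}\gamma v_t^2,$$

$$e_{t+1}^2\le\Big((1-\gamma)e_t+\frac{2\beta}\gamma v_t\Big)^2\le(1-\gamma)e_t^2+\frac{4\beta^2}{\gamma^3}v_t^2.$$

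Since $2\beta e_tv_t\le\frac\gamma2e_t^2+\frac{2\beta^2}\gamma v_t^2$, the quantity $\mathcal V_t=g(Y_t)-\min g+e_t^2$ decreases by at least $\frac\gamma2e_t^2+\frac{\beta\mu}2v_t^2$. Strong convexity gives $\mathcal V_t\le\chi^2(v_t+2e_t)^2+e_t^2$, so $\mathcal V_t$ decays geometrically. Finally, $\|WX_t-X^*\|\le\|X_t-X^*\|\le C\sqrt{\mathcal V_t}$. ∎

The third subsequence of (8) remains biased when $G^*\ne0$, and the rate just proved is poor. We now remove both defects.

### 3.2 Convergence result

Assume $\kappa\ge2$, lowering $\mu$ if necessary. Assume also $W\succeq0$. This costs a factor of two: a step with zero weights before each step replaces $W$ by $W^2$ and does not increase the error.

Call a matrix *stored* if it is a linear combination, with predetermined coefficients, of the gradients evaluated so far. A step of (3) is $X\mapsto WX+U$ with a stored input $U$. By Horner's rule, if $U_0,\dots,U_{D-1}$ are stored, then $D$ steps perform

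$$X\mapsto W^DX+\sum_{i<D}W^iU_i.\tag{9}$$

A *procedure* is a finite list of steps whose length and coefficients depend only on $\kappa$ and $\chi$. Suppose that a procedure starts at $X$, and that its inputs are combinations of given matrices $B_i$ and of differences of gradients evaluated during the procedure. Induction on the steps shows that each of its iterates $X'$ satisfies

$$\|X'-\Pi X\|\le C\Big(\|X^\perp\|+\sum_i\|B_i\|\Big).\tag{10}$$

We need two known lemmas.

**Lemma 1.** *Let $0<\eta\le\frac14$ and $d=\lceil\sqrt\chi\ln(2/\eta)\rceil$.*

*(i) There is a polynomial $\varphi$ of degree $d$ with $\varphi(1)=1$, $|\varphi|\le\eta$ on $[0,\delta]$ and $|\varphi|\le1$ on $[0,1]$.*

*(ii) [15, 16] There is a polynomial $\sigma$ of degree at most $4d$ with $|\lambda^{8d}-\sigma(\lambda)|\le\eta$ on $[-1,1]$.*

For (i), take $\varphi(\lambda)=T_d(2\lambda/\delta-1)/T_d(2/\delta-1)$, where $T_d$ is the Chebyshev polynomial. For (ii), write $\lambda^{8d}=\mathbb E\,T_{|\xi|}(\lambda)$, where $\xi$ is a sum of $8d$ independent random signs. Discard the event $|\xi|>4d$, whose probability is at most $2e^{-d}$.

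**Lemma 2** [17, Proposition 4]. *Let $\psi$ be 1-smooth and $\mu$-strongly convex with minimizer $V^*$. Consider Nesterov's method*

$$V_0=\hat V_0=0,\quad \hat V_{t+1}=V_t-\Gamma_t,\quad V_{t+1}=\hat V_{t+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(\hat V_{t+1}-\hat V_t).\tag{11}$$

*If $\|\Gamma_s-\nabla\psi(V_s)\|\le e$ for $s<t$, then, with $\rho=(1-\kappa^{-1/2})^{1/2}$,*

$$\big(\psi(\hat V_t)-\psi(V^*)\big)^{1/2}\le\rho^t\|V^*\|+\sqrt{2\kappa}\,te.$$

Since $\rho>\frac12$ and $\sqrt{2\kappa}\le\kappa$, strong convexity turns this into

$$\|V_t-V^*\|\le6\kappa\big(\rho^t\|V^*\|+te\big).\tag{12}$$

Rule (9) applies polynomials to stored matrices but not to the current iterate. Waiting for the disagreement to decay takes order $\chi$ steps, which is too long when $\chi\gg\kappa$. Instead we hold the iterate in place and record the input needed to do so.

**Lemma 3.** *For $0<\eta\le\frac14$, there is a procedure of $O(\sqrt{\kappa\chi}\ln(1/\eta))$ steps, using only gradient differences, that takes any $X$ to a matrix $A$ with*

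$$\|A^\perp\|\le\eta\|X^\perp\|,\qquad\|\Pi A-\Pi X\|\le\|X^\perp\|.$$

*Proof.* Put $a=\|X^\perp\|$. It suffices to reach $\|A-\Pi X\|\le a/2$ in $O(\sqrt{\kappa\chi})$ steps and then repeat. If $\chi\le\kappa$, take $\lceil\chi\rceil$ steps with zero input.

Otherwise let $T=\lceil c_0\sqrt{\kappa\chi}\rceil\ge c_0\kappa$. After $T$ steps with zero input, $X_0=W^TX$ satisfies $\|(I-W)X_0\|\le a/T$. Take $T$ further steps with inputs $U_t=-\frac12(\nabla F(X_t)-\nabla F(X_0))$. By (5),

$$X_{t+1}-X_0=(W-\tfrac12H_t)(X_t-X_0)-(I-W)X_0.$$

As $\|W-\frac12H_t\|\le1-\frac1{2\kappa}$, we have $\|X_t-X_0\|\le b:=2\kappa a/T$. Summing $X_{t+1}-X_t=U_t-(I-W)X_t$ gives

$$Z:=\frac1T\sum_{t<T}U_t=(I-W)\bar X+\frac{X_T-X_0}T,\qquad \bar X=\frac1T\sum_{t<T}X_t.$$

Take $\varphi$ from Lemma 1 with accuracy $\frac14$, so that $d=O(\sqrt\chi)$. The polynomial $q(\lambda)=(\varphi(\lambda)-\lambda^d)/(1-\lambda)$ has degree less than $d$, and Markov's inequality gives $|q|\le3d^2$ on $[0,1]$. Since $Z$ is stored, (9) reaches

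$$A=W^dX_T+q(W)Z=\varphi(W)\bar X+W^d(X_T-\bar X)+q(W)\frac{X_T-X_0}T.$$

Thus $\|A-\Pi X\|\le a/4+3b+3d^2b/T\le a/4+O(a/c_0)$. A large absolute constant $c_0$ completes the proof. ∎

We now fix

$$\eta=\kappa^{-c_1},\qquad T=\lceil2\sqrt\kappa\ln(1/\eta)\rceil,\qquad M=6\kappa T,\qquad\theta=M^6\eta.$$

Since $M\le18c_1\kappa^2$, a large absolute constant $c_1$ ensures $\theta\le1/(15\kappa)$. Also $\rho^T\le\eta$ and $T\le M/12$. Take $d,\varphi,\sigma$ from Lemma 1 for this $\eta$, and put

$$P=\varphi(W),\qquad N=\sqrt{\kappa\chi}\,\ln^2\kappa.$$

Then $\Pi P=\Pi$ and $\|P-\Pi\|\le\eta$. To *average* will mean to apply Lemma 3 with this $\eta$.

Call $V$ *accessible* if $V=\sum_{i\le2d}W^iU_i$ with stored $U_i$. Starting at $A$, we can visit accessible displacements $V_0=0,V_1,V_2,\dots$ in turn. Indeed, by (9), $8d$ steps perform

$$X_{t+1}=W^{8d}X_t+V_{t+1}-\sigma(W)V_t.$$

The errors $E_t=X_t-\Pi A-V_t$ obey $E_{t+1}=W^{8d}E_t+(W^{8d}-\sigma(W))V_t$. Hence

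$$X_t=\Pi A+V_t+E_t,\qquad\|E_t\|\le\|A^\perp\|+\eta\sum_{s<t}\|V_s\|.\tag{13}$$

Part (i) of the next lemma is the key step. It copies the outcome of communication into local gradient memory.

**Lemma 4.** *Let the current iterate $A$ satisfy $\|A^\perp\|\le\eta r$. Each of the following is achieved by a procedure of $O(N)$ steps that does not depend on $r$.*

*(i) Given an accessible $B$ with $\|B\|\le r$, it produces a stored $Z$ with $\|Z-B\|\le\theta r$ and ends within $\theta r$ of $\Pi A$. It uses only gradient differences and the stored matrices representing $B$.*

*(ii) Given $Q=(I-P)Y$ with $Y$ stored, $\|Q-G^*\|\le r$ and $\|\Pi A-X^*\|\le r$, it ends within $\theta r$ of $X^*$.*

*Proof.* (i) The function $\psi(Z)=F(\Pi A+Z-B)-\langle\nabla F(\Pi A),Z\rangle$ has minimizer $B$. Run (11) on it, writing $Z_t$ for $V_t$. To obtain $\Gamma_t$, visit the displacement $Z_t-B$ and subtract $\nabla F(A)$ from the gradient found there. All $\Gamma_t$ and $Z_t$ are then stored.

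Suppose that $\|Z_s-B\|\le2Mr$ for $s<t$, where $t\le T$. By (13), the gradient errors so far are at most

$$(2+2MT)\eta r\le M^2\eta r\le r.$$

By (12), the bound $2Mr$ extends to $s=t$, so it holds throughout. Applying (12) once more gives $\|Z_T-B\|\le M(\eta+M^2\eta)r\le\theta r$. Take $Z=Z_T$, and finally visit the displacement $0$. By (13), this ends within $M^2\eta r$ of $\Pi A$.

(ii) Run (11) with $\Gamma_t=P(\nabla F(X_t)-Q)$, where $X_t$ is the iterate (13) visiting $V_t$. All $\Gamma_t$ and $V_t$ are accessible.

We have $\Pi\Gamma_t=\Pi\nabla F(X_t)$. Thus $\Pi V_t$ follows (11) for $\psi(V)=F(\Pi A+V)$ on the range of $\Pi$. The minimizer is $V^*=X^*-\Pi A$, and the gradient error is at most $e_t=\|V_t^\perp\|+\|E_t\|$.

We claim that $e_t\le M^4\eta r$ for $t\le T$. Assume this for all $s<t$. For these $s$, (12) gives $\|\Pi V_s-V^*\|\le2Mr$. Consequently $\|V_s\|$ and $\|\nabla F(X_s)-Q\|$ are at most $3Mr$, and $\|\Gamma_s^\perp\|\le3M\eta r$. By (11), $V_t$ is a combination of the earlier $\Gamma_s$ with coefficients of modulus at most $T+1$. Hence

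$$e_t\le\big(3MT(T+1)+1+3MT\big)\eta r\le M^4\eta r,$$

which proves the claim. Now (12) gives $\|X_T-X^*\|\le M(\eta+M^4\eta)r+M^4\eta r\le\theta r$.

Both procedures take at most $8d(T+1)=O(N)$ steps. ∎

For an iterate $X$ and a stored $Y$, define

$$r(X,Y)=\|X-X^*\|+\|(I-P)Y-G^*\|.$$

**Lemma 5.** *There is a procedure of $O(N)$ steps, called a cycle, that updates $(X,Y)$ as follows. After $j$ cycles from $(X^0,0)$, we have $r(X,Y)\le\kappa^{-j}R$ and $\|Y\|\le4R$, and all iterates so far lie within $CR$ of $X^*$.*

*Proof.* Let $r=r(X,Y)$ and $Q=(I-P)Y$. Average, and apply Lemma 4(ii) with $2r$ in place of $r$. This gives $X'$ with $\|X'-X^*\|\le2\theta r$. Average again, which leaves the mean part within $4\theta r$ of $X^*$.

Next apply Lemma 4(i), again with $2r$, to $B=\nabla F(X')-Q$, and put $Y^+=Y+Z$. The final iterate $X^+$ is within $6\theta r$ of $X^*$.

The matrix $\Delta=G^*-Q$ satisfies $\Pi\Delta=0$ and $\|Z-\Delta\|\le4\theta r$. Therefore

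$$\|G^*-(I-P)Y^+\|=\|P\Delta-(I-P)(Z-\Delta)\|\le\eta r+8\theta r.$$

So $r(X^+,Y^+)\le15\theta r\le r/\kappa$ and $\|Y^+-Y\|\le2r$. Since $r(X^0,0)=R$, the first two assertions follow. For the last, apply (10) to each cycle with $B_1=\nabla F(X)$ and $B_2=Y$. ∎

Inside a cycle the errors need not be small, because $Y$ and the local gradients are injected at full size. A restart with rescaled inputs makes every iterate converge.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $\mu,L,\delta$, there are weights depending only on these parameters such that (3) satisfies (4) on every admissible problem.*

*Proof.* Run one cycle, followed by phases $\ell=1,2,4,\dots$. Put $\varepsilon=\kappa^{-\ell}$. We show that if phase $\ell$ starts with

$$r(X,Y)\le\varepsilon R,\qquad\|Y\|\le52R,\tag{14}$$

then it reaches $r(X,Y)\le\varepsilon^2R$ in $O(\ell N)$ steps, with all errors at most $C\varepsilon R$. The first cycle gives (14) for $\ell=1$.

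**Step 1. Copy $Q=(I-P)Y$ using small inputs.** Note that $\|Q\|\le2R$. Let $S_0=0$ and $r_i=2\varepsilon\kappa^{-i}R$. Round $i$ starts with

$$\varepsilon\|Q-S_i\|\le r_i,\qquad\|X^\perp\|\le r_i,$$

which holds for $i=0$. Average, apply Lemma 4(i) to $B=\varepsilon(Q-S_i)$, and put $S_{i+1}=S_i+Z/\varepsilon$. Both inequalities pass to $i+1$, and $\Pi X$ moves by at most $2r_i$.

The total movement of $\Pi X$ is at most $8\varepsilon R$, and $\|S_i\|\le4R$. Applying (10) to each round with $B_1=\varepsilon Y$ and $B_2=\varepsilon S_i$ shows that all errors are at most $C\varepsilon R$. After $2\ell+5$ rounds we have a stored $S$ with

$$\|S-Q\|\le\tau:=2\kappa^{-5}\varepsilon^2R,\qquad\|X-X^*\|\le10\varepsilon R.$$

**Step 2. Solve a shifted problem.** The function $\tilde F=F-\langle S,\cdot\rangle$ defines an admissible problem, and its gradients $\nabla F-S$ at the iterates are stored. Let $\tilde X$ be its consensus solution and put $\tilde G=\nabla\tilde F(\tilde X)$. Since $\Pi Q=0$, we have $\|\Pi S\|\le\tau$. Hence

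$$\|\tilde X-X^*\|\le\kappa\tau,\qquad\|\tilde G-(G^*-Q)\|\le2\kappa\tau.\tag{15}$$

As $3\kappa\tau\le\frac38\varepsilon^2R$, it follows that $\tilde R:=\|X-\tilde X\|+\|\tilde G\|\le12\varepsilon R$.

Run $\ell+5$ cycles for $\tilde F$ with a new accumulator $\tilde Y$ started at zero. By Lemma 5 and (15), all iterates stay within $C\varepsilon R$ of $X^*$. At the end,

$$r(X,Y+\tilde Y)\le\kappa^{-\ell-5}\tilde R+3\kappa\tau\le\varepsilon^2R,\qquad\|\tilde Y\|\le48\varepsilon R.$$

Replace $Y$ by $Y+\tilde Y$. The values of $\varepsilon$ over all phases sum to at most one, so $\|Y\|\le4R+48R$ throughout. This establishes (14) for the next phase.

If iteration $k$ lies in phase $\ell$, then $k=O(\ell N)$ and its error is at most $Ce^{-\ell\ln\kappa}R$. Since $N/\ln\kappa=\sqrt{\kappa\chi}\ln\kappa$, this is (4). The first cycle is absorbed into $C$. ∎

**Remark 2.** The bound (4) is independent of $n$ and $p$. For large $\kappa$, the lower bound [10, Theorem 2] shows that no black-box decentralized method improves its exponent by more than a factor $O(\ln\kappa)$. Although (3) refers to the whole history, each agent needs only an absolute number of running sums of its gradients.

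## 4 Conclusions

Suitably weighted past gradients give the exact linear convergence that was sought for (2), with an exponent optimal up to a logarithm. The result concerns the power of recursion (3) on a fixed network with exact gradients and arithmetic. The weights and the prefactor in Theorem 4 can be very large, and we claim no practical advantage over methods such as [11], which may use their iterates. It remains open whether the logarithm can be removed, and whether aperiodic weights on a bounded window can improve the rate $e^{-c\sqrt k}$ of Theorem 2.
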